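\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\rf}{\mathit{rank}}
\newcommand{\Prof}{\mathit{Prof}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\Typ}{\mathit{Typ}}
\newcommand{\Cnt}{\mathit{Count}}
\newcommand{\Draw}{\mathit{Draw}}
\newcommand{\bp}{\models_{BP}^{min}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{From the skeptical closure to the counting closure:
a single base, with auxiliary symbols, for bi-preference entailment in $\alc$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From the skeptical closure to the counting closure}
\institute{}
\maketitle

\begin{abstract}
Giordano and Gliozzi showed that entailment in the minimal canonical
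bi-preference models of an $\alc$ TBox with typicality coincides with the
multipreference closure, which may have exponentially many bases. They also
proposed the weaker skeptical closure, which has one. We show that one base is
enough for the whole semantics, provided it may use auxiliary symbols. Given the
rational closure of a TBox with $n$ defaults of finite rank, and a concept $B$,
we use $n$ calls to an $\alc$ reasoner to build a classical TBox and a concept of
linear size, from which every query $\tip(B)\sqsubseteq D$ is decided by one
subsumption test. The total of $n+1$ calls is exactly optimal, in the worst case,
among deterministic procedures that use $B$ as a black box. We then consider flat
calls, the restricted kind made by the skeptical closure. The number of negative
answers to such calls that a sound black-box procedure needs in order to accept
an entailed query equals the number $w$ of skeptical conclusions needed to derive
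it preferentially. A single zero-error randomized algorithm accepts the query
with $O(n^2(w+1))$ flat calls in expectation.
\end{abstract}

\section{Introduction}

Ontologies describe classes whose members need not all share the usual
properties of the class, and classical Description Logics (DLs) have no direct
way of saying so. Among their non-monotonic extensions, we are concerned with
those built on preferential semantics \cite{KLM} and on the rational closure
\cite{LM}, in the form given for $\alc$ in \cite{AIJ15}. The rational closure
needs few calls to a classical reasoner. Its known defect is that a subclass
which is exceptional in one respect loses the other typical properties of its
superclasses as well \cite{Pearl}.

The lexicographic closure \cite{Lehmann,CS12} and the more cautious
multipreference closure (MP-closure) \cite{GG18,GG21} restore inheritance. To
answer a query $\tip(B)\sqsubseteq D$, they look at the preferred sets of
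defaults compatible with $B$, called \emph{bases}. Giordano and Gliozzi
\cite[Theorem~3]{GG18} proved that a query holds in all minimal canonical
bi-preference models (BP-models) exactly when it follows from every base of the
MP-closure. As there can be exponentially many bases, they also defined the
\emph{skeptical closure}. It builds a single base with a linear number of calls,
and it is sound but incomplete for the BP-semantics.

In this paper we strengthen their correspondence theorem in two ways. Below, $n$
is the number of defaults of finite rank and, as in \cite{GG18}, the ranks of the
defaults are taken as already computed.

First, completeness need not be given up in order to have a single base. We
define the \emph{counting closure}, whose base is a classical TBox $\TB_B$
together with a concept $\Typ_B$. Both have linear size and use auxiliary concept
names and one auxiliary role. They are computed with $n$ calls and, for every
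$D$,
\[
\TB\bp \tip(B)\sqsubseteq D \quad\mbox{if and only if}\quad
\TB_B\models \Typ_B\sqsubseteq D
\]
(Theorem~\ref{th:main}). The correspondence extends to queries in which
typicality occurs positively on the left-hand side, also under role
restrictions. No deterministic procedure that uses $B$ as a black box can decide
BP-entailment with fewer than $n+1$ calls in the worst case
(Theorem~\ref{th:opt}).

Second, we determine how much of the BP-semantics can be reached with the simpler
calls made by the skeptical closure, which we call \emph{flat}. We prove a graded
version of the correspondence theorem (Theorem~\ref{th:graded}). For an entailed
query, four numbers coincide: the number of domain elements needed to support it
in the BP-models, the number of bases needed, the number of skeptical conclusions
needed to derive it, and the number of negative answers that a sound black-box
procedure with flat calls needs in order to accept it. We call this number the
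\emph{width} $w$ of the query. A zero-error randomized algorithm uses
$O(n^2(w+1))$ flat calls in expectation (Theorem~\ref{th:alg}). Hence it matches,
on each accepted query and up to a factor $O(n^2)$, every sound black-box
approximation that uses flat calls.

The scope of these results should be made clear. BP-entailment is in
\textsc{ExpTime} \cite{GG18}, so it can be reduced to $\alc$ subsumption by
encoding a Turing machine that reads the TBox and the query. A lower bound on
calls must therefore restrict access to the syntax, as ours do. What
Theorem~\ref{th:main} adds to this generic reduction is a base of linear size
that does not depend on $D$ and leaves $B$ and the strict inclusions untouched.
Its calls contain a binary counter and may be harder than flat ones; we claim no
improvement on the \textsc{ExpTime} bound.

Sections~\ref{sec:rc} and~\ref{sec:bp} recall the rational closure, its two
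refinements and the BP-semantics. Section~\ref{sec:count} defines the counting
closure, and Section~\ref{sec:corr} proves the correspondence and its optimality.
Sections~\ref{sec:flat} and~\ref{sec:alg} deal with flat calls.
Section~\ref{sec:concl} discusses related work and the origin of the techniques.

\section{The rational closure for $\alc$}\label{sec:rc}

A TBox $\TB$ is a finite set of \emph{strict inclusions} $C\sqsubseteq D$ and
\emph{defaults} $\tip(C)\sqsubseteq D$, where $C$ and $D$ are $\alc$ concepts.
Like the correspondence theorem of \cite{GG18}, our results concern entailment
from a TBox.

A \emph{preferential interpretation} $\langle\Delta,<,I\rangle$ is an $\alc$
interpretation with a well-founded strict partial order $<$ on its domain, and
$\tip(C)^I=\min_<(C^I)$. It is \emph{ranked} if $<$ is modular, that is, if $x<y$
implies $x<z$ or $z<y$. We write $k(x)$ for the height of $x$ in a ranked
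interpretation. Entailment over ranked models is written $\models$; without
$\tip$, it is classical entailment. Throughout, $\TB$ is assumed to have a ranked
model.

A concept $C$ is \emph{exceptional} for a TBox $E$ if
$E\models\tip(\top)\sqsubseteq\neg C$. Let $E_0=\TB$, and let $E_{i+1}$ consist
of the strict inclusions and of the defaults of $E_i$ whose antecedent is
exceptional for $E_i$. The sequence stabilizes at a set $E_\infty$. The rank
$\rf(C)$ is the least $i$ such that $C$ is not exceptional for $E_i$, and is
$\infty$ if there is none. A default has the rank of its antecedent, so the
defaults in $E_i$ are those of rank at least $i$.

A ranked model of $\TB$ is \emph{canonical} if it has an instance of every $\alc$
concept that has an instance in some ranked model of $\TB$. It is \emph{minimal
canonical} if, in addition, $k$ is pointwise minimal among the ranked models of
$\TB$ with the same $\Delta$ and $I$.

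It is convenient to express these notions classically. Let $\TB^*$ consist of the
strict inclusions of $\TB$ and of $C\sqsubseteq\bot$ for each default
$\tip(C)\sqsubseteq D$ in $E_\infty$. A concept is \emph{consistent} if it is
satisfiable with respect to $\TB^*$. A model of $\TB^*$ is \emph{full} if every
consistent concept has an instance in it. Disjoint unions preserve classical
TBoxes and membership in concepts, so every model of $\TB^*$ is a disjoint
component of a full one.

Let $\tip(C_i)\sqsubseteq D_i$, for $i\in[n]=\{1,\dots,n\}$, be the defaults of
finite rank. We assume $n\geq1$ and identify these defaults with their indices.
Put $M_i=\neg C_i\sqcup D_i$ and, for $P\subseteq[n]$,
\[
\widetilde P=\bigsqcap_{i\in P}M_i,\qquad
\widehat P=\widetilde P\sqcap\bigsqcap_{i\notin P}\neg M_i .
\]
We write $P^h$ and $P^{>h}$ for the sets of defaults in $P$ of rank $h$ and of
rank greater than $h$. In any interpretation, the \emph{profile} of an element
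$x$ is $\pi(x)=\{i: x\in M_i^I\}$. Let $\kappa(x)$ be the least $h\geq 0$ such
that $\pi(x)$ contains all the defaults in $[n]$ of rank at least $h$.

The following facts are essentially those of \cite{AIJ15}. We prove them in the
form we need.

\begin{lemma}\label{lem:rc}
\begin{enumerate}
\item[(i)] Every ranked model of $E_\infty$ satisfies $\TB^*$.
\item[(ii)] For $S\subseteq[n]$, a concept $C$ is not exceptional for
$E_\infty\cup S$ if and only if $C\sqcap\widetilde S$ is consistent.
\item[(iii)] The minimal canonical models of $\TB$ are the full models of $\TB^*$
ordered by $\kappa$. In them $k=\kappa$, and $\rf(C)$ is the least height of an
instance of $C$, or $\infty$ if there is none.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that an element $x$ of a ranked model of a TBox $E$ belongs to
$\neg C\sqcup D$ for every default $\tip(C)\sqsubseteq D$ of $E$. If we move $x$
to a new level below all other elements, we still have a ranked model of $E$.
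Indeed, $\tip(C)^I$ becomes $\{x\}$ if $x\in C^I$, and is unchanged otherwise.
Call this \emph{lowering} $x$.

(i) If the union of the antecedents of the defaults in $E_\infty$ is non-empty,
take $x$ minimal in it. Then $x$ is minimal in each of these antecedents to which
it belongs, so it can be lowered. Thus one of the antecedents is not exceptional
for $E_\infty$, contrary to the stability of $E_\infty$.

(ii) In a ranked model of $E_\infty\cup S$, an instance of $C$ of height $0$
belongs to $\widetilde S$. With (i), this proves the ``only if'' part.

It follows that a full model of $\TB^*$, ordered by $\kappa$, satisfies $\TB$.
The defaults in $E_\infty$ have empty antecedents. If default $i$ has rank $h$,
the part just proved, applied to $E_h$, gives an instance of $C_i$ with
$\kappa\leq h$. So all minimal instances of $C_i$ have $\kappa\leq h$ and belong
to $D_i$. For the ``if'' part, lower an instance of $C\sqcap\widetilde S$ in this
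model.

(iii) By the above, a concept has an instance in some ranked model of $\TB$
exactly when it is consistent. So a ranked model of $\TB$ is canonical exactly
when it is full. By (ii), $\rf(C)$ is the least value of $\kappa$ on $C$ in a
full model.

We show by induction that $\kappa(x)\leq k(x)$ in every ranked model of $\TB$.
Only finite heights matter. Let $k(x)=h$, and suppose that
$x\in(C_i\sqcap\neg D_i)^I$ with $\rf(C_i)\geq h$. Then some $y<x$ belongs to
$C_i$, and $\rf(C_i)\leq\kappa(y)\leq k(y)<h$, a contradiction. In the model
ordered by $\kappa$ we also have $k\leq\kappa$. Hence $\kappa$ is the least
admissible height function on each full model. \qed
\end{proof}

\section{The skeptical closure, the MP-closure and BP-models}\label{sec:bp}

We recall the constructions of \cite{GG18}, using Lemma~\ref{lem:rc} to state
them in terms of profiles.

For $P,Q\subseteq[n]$, let $P\prec Q$ ($P$ is \emph{preferred} to $Q$, or
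\emph{dominates} $Q$) if $P^{>h}=Q^{>h}$ and $P^h\supsetneq Q^h$ for some $h$.
This is a strict partial order, and every set is preferred to its proper subsets.

\begin{definition}
The sets of \emph{profiles} and of \emph{dominated sets} of a concept $B$ are
\begin{align*}
\Prof(B)&=\{P\subseteq[n]: B\sqcap\widehat P\mbox{ is consistent}\},\\
\Dom(B)&=\{Q\subseteq[n]: P\prec Q\mbox{ for some }P\in\Prof(B)\}.
\end{align*}
The \emph{MP-bases} of $B$ are the members of $\Prof(B)\setminus\Dom(B)$. A query
$\tip(B)\sqsubseteq D$ is in the \emph{MP-closure} of $\TB$ if
$\TB^*\models B\sqcap\widetilde P\sqsubseteq D$ for every MP-base $P$ of $B$.
\end{definition}

This agrees with \cite{GG18}. If $\rf(B)=\infty$, there are no bases and every
query is accepted. Otherwise, by Lemma~\ref{lem:rc}(ii), a set $S$ is compatible
with $B$ in the sense of \cite{GG18} when some profile of $B$ contains $S$ and
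all the defaults of rank at least $\rf(B)$. Profiles containing the latter
defaults exist, and are preferred to all other profiles of $B$. So the most
preferred compatible sets are the MP-bases.

\begin{definition}
The \emph{skeptical base} $S$ of $B$ is built as follows. Start from
$S=\emptyset$ and visit the ranks in decreasing order. At rank $h$, let $J$ be
the set of defaults $i$ of rank $h$ such that $B\sqcap\widetilde S\sqcap M_i$ is
consistent. If $B\sqcap\widetilde S\sqcap\widetilde J$ is consistent, add $J$ to
$S$ and continue; otherwise stop. A query $\tip(B)\sqsubseteq D$ is in the
\emph{skeptical closure} of $\TB$ if
$\TB^*\models B\sqcap\widetilde S\sqsubseteq D$.
\end{definition}

The construction in \cite{GG18} starts with all the defaults of rank at least
$\rf(B)$. The steps above add these defaults in any case.

\begin{example}\label{ex:students}
For $p\geq1$, consider the following $n=2p+1$ defaults, all of rank~$0$:
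\begin{quote}
$\tip(\mathit{Student})\sqsubseteq\mathit{Young}$\\
$\tip(\mathit{Student})\sqsubseteq A_i$ \quad and \quad
$\tip(\mathit{Employee})\sqsubseteq\neg A_i$ \quad $(1\leq i\leq p)$.
\end{quote}
For $p=1$ this is, up to renaming, Example~8 of \cite{GG18}. The concept
$B=\mathit{Student}\sqcap\mathit{Employee}$ has $2^p$ MP-bases, each made of the
first default and of one default from each conflicting pair. So
$\tip(B)\sqsubseteq\mathit{Young}$ is in the MP-closure. It is not in the
skeptical closure, since the skeptical base is empty.
\end{example}

\begin{definition}\label{def:bp}
Consider the structures $\langle\Delta,<_{rc},<,I\rangle$ in which
$\langle\Delta,<_{rc},I\rangle$ is a minimal canonical model of $\TB$, and $<$ is
a well-founded strict partial order such that
\begin{equation}\label{eq:spec}
\pi(x)\prec\pi(y)\quad\mbox{implies}\quad x<y .
\end{equation}
Such a structure is a \emph{minimal canonical BP-model} of $\TB$ if the height
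function of $<$ is pointwise minimal among the structures of this kind with the
same $\Delta$ and $I$. Queries are evaluated with $\tip(C)^I=\min_<(C^I)$, and
$\bp$ denotes truth in all minimal canonical BP-models.
\end{definition}

Condition (\ref{eq:spec}) is the specificity condition of
\cite[Definition~11]{GG18}.\footnote{The first clause of that condition asks for
a default violated by $y$. We read it as ``violated by $y$ and not by $x$'', for
otherwise $x<x$ would hold whenever $x$ violates a default. The condition then
says that the two profiles differ and that, at the highest rank where they do,
the profile of $x$ contains that of $y$.} On every full model of $\TB^*$ we can
let $x<y$ hold exactly when $\pi(x)\prec\pi(y)$. This order is contained in all
those satisfying (\ref{eq:spec}), so it gives a minimal canonical BP-model, which
we call the \emph{least} one.

The last equivalence in the next lemma is the correspondence theorem of
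\cite{GG18}.

\begin{lemma}\label{lem:bp}
In every minimal canonical BP-model,
$\tip(B)^I\subseteq\{x\in B^I:\pi(x)\notin\Dom(B)\}$, and equality holds in the
least models. Consequently, $\TB\bp\tip(B)\sqsubseteq D$ if and only if
$\Prof(B\sqcap\neg D)\subseteq\Dom(B)$, if and only if the query is in the
MP-closure.
\end{lemma}
\begin{proof}
In a full model, the profiles of the instances of a concept $C$ are exactly the
members of $\Prof(C)$. So $\pi(x)\in\Dom(B)$ means that $\pi(y)\prec\pi(x)$ for
some $y\in B^I$. This gives the first assertion and the first equivalence. No
profile of $B$ properly contains an MP-base $P$. Hence
$\TB^*\models B\sqcap\widetilde P\sqsubseteq D$ means that
$P\notin\Prof(B\sqcap\neg D)$, which gives the second equivalence. \qed
\end{proof}

\section{The counting closure}\label{sec:count}

By Lemma~\ref{lem:bp}, a base that is complete for the BP-semantics has to say
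that the profile of an element is \emph{not} in $\Dom(B)$. It is easy to say in
$\alc$ that a set $Q$ \emph{is} in $\Dom(B)$: we ask for a role successor in $B$
whose profile dominates $Q$. To pass to the complement we use the counting idea
of Immerman and Szelepcs\'enyi \cite{Imm,Sze}. Once the number
\[
N_B=|\Dom(B)|
\]
is known, $P\notin\Dom(B)$ can be certified by listing $N_B$ distinct members of
$\Dom(B)$, all different from $P$. The list may be exponentially long, but it is
laid out along a role in the model and takes no space in the TBox.

We identify $P\subseteq[n]$ with the number $\sum_{i\in P}2^{i-1}$. The set
$[n]$, that is, the number $2^n-1$, is never dominated. So $0\leq N_B\leq2^n-1$.

A \emph{register} is a tuple $U=(U_1,\dots,U_n)$ of concepts, and its value at
$x$ is $U(x)=\{i:x\in U_i^I\}$. Thus $M=(M_1,\dots,M_n)$ is a register with value
$\pi(x)$. A condition in square brackets denotes a Boolean concept expressing it.
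The conditions we need can all be written with a bounded number of occurrences of
each component of a register.
\begin{itemize}
\item Equality and inequality, between two registers or with a constant, are
expressed bit by bit.
\item $[U\prec V]$ is the concept $H_h$ for the highest finite rank $h$ of a
default, where $H_{-1}=\bot$ and, with $i$ ranging over the defaults of rank $h$,
\[
H_h=\bigsqcap_i(U_i\sqcup\neg V_i)\sqcap
\Bigl(\bigsqcup_i(U_i\sqcap\neg V_i)\sqcup H_{h-1}\Bigr).
\]
\item The numerical comparison $[V<U]$ is given by the same recursion, with one
index at each level and index $n$ at the top.
\item For $U\neq0$, $[V=U-1]$ is the conjunction of
$V_1\leftrightarrow\neg U_1$ and of
$(V_{i+1}\leftrightarrow\neg U_{i+1})\leftrightarrow(\neg U_i\sqcap V_i)$ for
$1\leq i<n$.
\end{itemize}

\emph{Auxiliary} symbols are taken outside the vocabulary in which input TBoxes
and queries are written. We use an auxiliary role $R$, an auxiliary concept name
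$L$, and five registers $X,Y,Z,Y',Z'$ of auxiliary concept names. The name $L$
marks the nodes of a list. At a node, $X$ holds the set to be avoided, $Y$ the
current entry, and $Z$ the number of entries still to come. The registers $Y'$
and $Z'$ hold the next values of $Y$ and $Z$.

\begin{definition}\label{def:count}
The classical TBox $\TB_B$ consists of $\TB^*$, of the inclusion
\begin{align}
L\sqcap[Z\neq0]\ \sqsubseteq\ &[Y'<Y]\sqcap[Y'\neq X]\sqcap[Z'=Z-1]\notag\\
&\sqcap\ \exists R.\bigl(L\sqcap B\sqcap[M\prec Y]\bigr),\label{eq:step}
\end{align}
and of the inclusions
\begin{equation}\label{eq:copy}
A\sqsubseteq\forall R.A',\qquad \neg A\sqsubseteq\forall R.\neg A'
\end{equation}
for each pair $(A,A')$ among $(X_i,X_i)$, $(Y'_i,Y_i)$ and $(Z'_i,Z_i)$, with
$i\in[n]$. For $0\leq j<2^n$ let
\[
\Cnt_j=L\sqcap[Y=2^n-1]\sqcap[Z=j],
\]
and let
\[
\Typ_B=B\sqcap[X=M]\sqcap\Cnt_{N_B}.
\]
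The pair $(\TB_B,\Typ_B)$ is the \emph{counting base} of $B$. A query
$\tip(B)\sqsubseteq D$ is in the \emph{counting closure} of $\TB$ if
$\TB_B\models\Typ_B\sqsubseteq D$.
\end{definition}

The counting base adds $6n+1$ inclusions to $\TB^*$. With each name counted as
one symbol, its size is $O(|\TB|+|B|)$. The only part of it that requires
reasoning about $B$ is the $n$-bit number $N_B$.

\begin{example}\label{ex:count}
In Example~\ref{ex:students}, the dominated sets are the proper subsets of the
MP-bases, so $N_B=2\cdot3^p-2^p$. For $p=1$, number the three defaults in the
order given. Then $\Dom(B)=\{\emptyset,\{1\},\{2\},\{3\}\}$. An instance of
$\Typ_B$ must be followed by a list of four dominated sets, all different from
its own profile. An employed student who is not young has profile $\{2\}$ or
$\{3\}$, which leaves only three sets to be listed. Hence
$\TB_B\models\Typ_B\sqsubseteq\mathit{Young}$.
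\end{example}

\section{Correspondence between BP-models and the counting closure}
\label{sec:corr}

The correspondence rests on two propositions. The first says that a list cannot
be longer than the number of available dominated sets.

\begin{proposition}\label{prop:short}
If $x$ is an instance of $\Cnt_j$ in a model of $\TB_B$, then
$j\leq|\Dom(B)\setminus\{X(x)\}|$. In particular, if $x$ is an instance of
$\Typ_B$, then $\pi(x)\notin\Dom(B)$.
\end{proposition}
\begin{proof}
Let $x_0=x$. Suppose that $i<j$ and that $x_i$ is an instance of $L$ with
$Z(x_i)=j-i$ and $X(x_i)=X(x)$. By (\ref{eq:step}), $x_i$ has an $R$-successor
$x_{i+1}$ in $L\sqcap B$ with $\pi(x_{i+1})\prec Y(x_{i+1})$. By (\ref{eq:step})
and (\ref{eq:copy}),
\[
Z(x_{i+1})=j-i-1,\qquad X(x_{i+1})=X(x),\qquad X(x)\neq Y(x_{i+1})<Y(x_i).
\]
The model satisfies $\TB^*$, so $\pi(x_{i+1})\in\Prof(B)$ and
$Y(x_{i+1})\in\Dom(B)$. Thus $Y(x_1),\dots,Y(x_j)$ are distinct members of
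$\Dom(B)\setminus\{X(x)\}$. For an instance of $\Typ_B$ we have $j=|\Dom(B)|$ and
$X(x)=\pi(x)$, which gives the last assertion. \qed
\end{proof}

The second says that lists of every permitted length can be attached to a full
model without disturbing it.

\begin{proposition}\label{prop:attach}
Let $I$ be a full model of $\TB^*$ and $\Gamma$ a subset of its domain. For each
$x\in\Gamma$, let $P_x\subseteq[n]$ and
$0\leq j_x\leq|\Dom(B)\setminus\{P_x\}|$. Then $\TB_B$ has a model $J$ such that:
\begin{itemize}
\item on all symbols other than the auxiliary ones of
Definition~\ref{def:count}, $J$ is the disjoint union of $I$ and copies of $I$;
\item each $x\in\Gamma$ is an instance of $\Cnt_{j_x}$ with $X(x)=P_x$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $x\in\Gamma$ and write $j=j_x$. Choose members $Q_1>\dots>Q_j$ of
$\Dom(B)\setminus\{P_x\}$, in numerical order. They are all smaller than
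$Q_0=2^n-1$. Let $x_0=x$. For $1\leq i\leq j$, take a new copy of $I$ and, in it,
an instance $x_i$ of $B$ with $\pi(x_i)\prec Q_i$. Such an instance exists
because $I$ is full. Put $x_0,\dots,x_j$ in $L$ and set
\[
X(x_i)=P_x,\qquad Y(x_i)=Q_i,\qquad Z(x_i)=j-i.
\]
For $i<j$, put $(x_i,x_{i+1})$ in $R$, and set $Y'(x_i)=Q_{i+1}$ and
$Z'(x_i)=j-i-1$.

Do this for every $x\in\Gamma$. The chains are disjoint, so the assignments do
not conflict. Nothing else is put in $L$ or $R$, and all other register values
are $0$. The resulting interpretation satisfies $\TB^*$, and $B$ and the $M_i$
keep their meaning on each copy, since none of these mentions the auxiliary
symbols. Inclusions (\ref{eq:copy}) hold along each edge of each chain. The
instances of $L\sqcap[Z\neq0]$ are the nodes $x_i$ with $i<j$, and they satisfy
(\ref{eq:step}) with witness $x_{i+1}$. \qed
\end{proof}

We can now prove the main result.

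\begin{theorem}\label{th:main}
Let $\TB$ be a satisfiable TBox with $n\geq1$ defaults of finite rank, whose
ranks are given, and let $B$ be an $\alc$ concept. The counting base of $B$ has
size $O(|\TB|+|B|)$, and it is computed in deterministic polynomial time with $n$
classical $\alc$ satisfiability calls, each of size $O(|\TB|+|B|)$. For every
$\alc$ concept $D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\TB\bp\tip(B)\sqsubseteq D$;
\item[(b)] $\tip(B)\sqsubseteq D$ is in the MP-closure of $\TB$;
\item[(c)] $\TB_B\models\Typ_B\sqsubseteq D$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Cnt_j$ is satisfiable with respect to $\TB_B$, then $j\leq N_B$ by
Proposition~\ref{prop:short}. The converse follows from
Proposition~\ref{prop:attach}, applied to a single element $x$ with $P_x=[n]$.
Binary search in $\{0,\dots,2^n-1\}$ therefore finds $N_B$ with $n$ calls.

By Lemma~\ref{lem:bp}, both (a) and (b) say that
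$\Prof(B\sqcap\neg D)\subseteq\Dom(B)$. If (c) fails, some model of $\TB_B$ has
an instance $x$ of $\Typ_B\sqcap\neg D$. Then $\pi(x)\in\Prof(B\sqcap\neg D)$,
while $\pi(x)\notin\Dom(B)$ by Proposition~\ref{prop:short}. So (a) fails.

If (a) fails, a full model of $\TB^*$ has an instance $x$ of $B\sqcap\neg D$ with
$\pi(x)\notin\Dom(B)$. Apply Proposition~\ref{prop:attach} with $\Gamma=\{x\}$,
$P_x=\pi(x)$ and $j_x=N_B$. In the resulting model, $x$ is an instance of
$\Typ_B\sqcap\neg D$. So (c) fails. \qed
\end{proof}

Since $\Typ_B$ describes the typical elements themselves, it can also be used
inside larger concepts. Call a concept \emph{$\tip$-positive} if it is built from
$\alc$ concepts and concepts $\tip(B)$, with $B$ in $\alc$, by conjunction,
disjunction, and existential and universal restrictions. An example is
$\exists\mathit{supervises}.\tip(\mathit{Student}\sqcap\mathit{Employee})$.

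\begin{corollary}
Let $C$ be $\tip$-positive, with typicality subconcepts
$\tip(B_1),\dots,\tip(B_r)$, $r\geq1$, and let $D$ be an $\alc$ concept. Build
the counting bases of the $B_i$ with disjoint sets of auxiliary symbols, and let
$C'$ be the result of replacing each $\tip(B_i)$ in $C$ by $\Typ_{B_i}$. Then
\[
\TB\bp C\sqsubseteq D\quad\mbox{if and only if}\quad
\TB_{B_1}\cup\dots\cup\TB_{B_r}\models C'\sqsubseteq D .
\]
Hence the query is decided with $rn+1$ calls.
\end{corollary}
\begin{proof}
In a model of $\TB^*$, let $\Gamma_i$ be the set of instances of $B_i$ whose
profile is not in $\Dom(B_i)$. Note that the extension of $C$ is monotone in the
extensions of the $\tip(B_i)$.

Let $x$ be an instance of $C'\sqcap\neg D$ in a model of all the $\TB_{B_i}$. By
Proposition~\ref{prop:short}, the extension of $\Typ_{B_i}$ is contained in
$\Gamma_i$. Add a disjoint full model of $\TB^*$ and take the least BP-model.
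There $\tip(B_i)$ denotes $\Gamma_i$, by Lemma~\ref{lem:bp}, so $x$ is an
instance of $C\sqcap\neg D$.

Conversely, let $x$ be an instance of $C\sqcap\neg D$ in a minimal canonical
BP-model. By Lemma~\ref{lem:bp}, $\tip(B_i)^I\subseteq\Gamma_i$. For
$i=1,\dots,r$ in turn, apply Proposition~\ref{prop:attach} to $\Gamma_i$, with
$P_y=\pi(y)$ and $j_y=N_{B_i}$. Each step preserves what the earlier ones
achieved, since on their symbols it is a disjoint union of copies. We obtain a
model of all the $\TB_{B_i}$ in which $\Typ_{B_i}$ contains $\tip(B_i)^I$, and
the original elements have the same successors along non-auxiliary roles. So $x$
is an instance of $C'\sqcap\neg D$. \qed
\end{proof}

The procedure of Theorem~\ref{th:main} never inspects $B$. We show that, among
procedures with this property, it cannot be improved by even one call.

\begin{definition}\label{def:bb}
A \emph{black-box procedure} for $\TB$ and $D$ may depend on $\TB$ and $D$ in any
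way and has unlimited computing power, but it has access to $B$ only through
calls. A \emph{call} is an entailment problem over ranked models, in whose TBox
and query a placeholder may occur in any number of positions. The answer is that
of the problem obtained by substituting $B$ for the placeholder. It is
\emph{negative} if the entailment fails.
\end{definition}

Let $\TB_n=\{\tip(\top)\sqsubseteq A_i:i\in[n]\}$, where the $A_i$ are distinct
concept names. All its defaults have rank $0$, the TBox $\TB_n^*$ is empty, $M_i$
is equivalent to $A_i$, and $P\prec Q$ means $P\supsetneq Q$.

\begin{theorem}\label{th:opt}
A deterministic black-box procedure that decides, for every $B$, whether
$\TB_n\bp\tip(B)\sqsubseteq A_1$ makes at least $n+1$ calls on some $B$.
\end{theorem}
\begin{proof}
Suppose that it always makes at most $n$ calls. Then it is a finite binary
decision tree with at most $2^n$ leaves. Choose a concept name $A$, different
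from the $A_i$, that occurs in none of its calls. For $0\leq j\leq2^n$ let
\[
B_j=A\sqcap\bigsqcup_{P<j}\widehat P ,
\]
where the sets $P$ are read as numbers. Then $\Prof(B_j)=\{0,\dots,j-1\}$, and
the profiles of $B_j\sqcap\neg A_1$ are the even numbers in this set.

If $j$ is even, each even $P<j$ is dominated by $P\cup\{1\}=P+1<j$, so the query
is entailed. If $j$ is odd, the even profile $j-1$ is not dominated, because a
proper superset is numerically larger, so the query is not entailed. The correct
answer thus alternates along $B_0,\dots,B_{2^n}$.

Suppose that a call is answered negatively for $B_j$, and let $j'\geq j$. In a
countermodel, reinterpret $A$ as the extension of $B_j$. Then $B_{j'}$ gets the
extension that $B_j$ had, and all the symbols of the call keep their meaning. So
the call is answered negatively for $B_{j'}$ too. It follows that the indices $j$
that reach a given leaf form an interval. Since the correct answer alternates,
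each interval has at most one member. The tree therefore needs $2^n+1$ leaves, a
contradiction. \qed
\end{proof}

\section{A semantic characterization for flat approximations}\label{sec:flat}

A call of the counting closure concerns many instances of $B$ at once. The calls
made by the rational, skeptical and MP-closures in \cite{GG18} concern only one.
We now ask how far calls of this kind can go.

\begin{definition}
A call is \emph{flat} if it has the form $E\models C\sqsubseteq\neg B\sqcup H$,
and the displayed $B$ is the only occurrence of the placeholder. Here $E$ is any
TBox, $H$ is an $\alc$ concept, and $C$ is an $\alc$ concept or a typicality
concept. A \emph{flat procedure} is a black-box procedure, possibly randomized,
all of whose calls are flat. It is \emph{sound} if, for every $B$, no run accepts
unless $\TB\bp\tip(B)\sqsubseteq D$.
\end{definition}

In particular, testing the consistency of $B\sqcap H$ is a flat call. A negative
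answer to a flat call stays negative when $B$ is replaced by a more general
concept.

\begin{definition}
The \emph{width} of a query $\tip(B)\sqsubseteq D$ is the least size of a set
$\cX\subseteq\Prof(B)$ such that every member of
$\Prof(B\sqcap\neg D)\cap\Dom(B)$ is dominated by a member of $\cX$.
\end{definition}

Every profile of $B$ is an MP-base or is dominated by one. So $\cX$ can be taken
to consist of MP-bases, and the width never exceeds their number. The next lemma
relates the width to the skeptical closure.

\begin{lemma}\label{lem:sk}
\begin{enumerate}
\item[(i)] If $B$ is consistent and $\tip(B)\sqsubseteq D$ is in the skeptical
closure, then a single profile of $B$ dominates all of $\Prof(B\sqcap\neg D)$.
\item[(ii)] For $P\in\Prof(B)$, the skeptical base of
$B_P=B\sqcap(\widehat P\sqcup[P\prec M])$ is $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $S$ be the skeptical base. As $B\sqcap\widetilde S$ is consistent, some
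$P\in\Prof(B)$ contains $S$. Suppose that the construction passed rank $j$
without stopping. Then, by the choice of $J$ at that rank,
\begin{equation}\label{eq:sk}
Q\in\Prof(B)\mbox{ and }Q\supseteq S^{>j}\quad\mbox{imply}\quad
Q^j\subseteq S^j .
\end{equation}
Let $Q\in\Prof(B\sqcap\neg D)$. Since
$\TB^*\models B\sqcap\widetilde S\sqsubseteq D$, we have $S\not\subseteq Q$. Let
$h$ be the highest rank with $S^h\not\subseteq Q$. The construction passed all
ranks $j\geq h$, and both $P$ and $Q$ contain $S^{>h}$. By (\ref{eq:sk}),
$P^{>h}=S^{>h}=Q^{>h}$ and $Q^h\subsetneq S^h=P^h$. Hence $P\prec Q$.

(ii) The concept $B_P$ has the profile $P$, and its other profiles are dominated
by $P$. So, if a profile $Q$ of $B_P$ contains $P^{>h}$, then
$Q^h\subseteq P^h$. Suppose that the construction reaches rank $h$ with
$S=P^{>h}$. It then selects $J=P^h$, and $P$ witnesses the consistency of
$B_P\sqcap\widetilde S\sqcap\widetilde J$. The claim follows by downward
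induction on $h$. \qed
\end{proof}

\begin{theorem}\label{th:graded}
For a query $\tip(B)\sqsubseteq D$ and an integer $m\geq0$, the following are
equivalent.
\begin{enumerate}
\item[(a)] Every minimal canonical BP-model of $\TB$ has a set $\Gamma$ of at
most $m$ instances of $B$ such that, for each instance $y$ of $B\sqcap\neg D$,
some $x\in\Gamma$ satisfies $x<y$.
\item[(b)] The query is in the MP-closure and has width at most $m$.
\item[(c)] There are at most $m$ inclusions in the skeptical closure of $\TB$
such that the query holds in every preferential interpretation satisfying them
and $\TB^*$.
\item[(d)] Some sound flat procedure for $\TB$ and $D$ has an accepting run on
$B$ with at most $m$ negative answers.
\end{enumerate}
When these conditions hold, $m+1$ calls in total suffice in (d). They hold for
some $m$ if and only if $\TB\bp\tip(B)\sqsubseteq D$.
\end{theorem}
\begin{proof}
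Write $\cG=\Prof(B\sqcap\neg D)$. By Lemma~\ref{lem:bp}, (b) says that there are
profiles $P_1,\dots,P_r$ of $B$, with $r\leq m$, such that each member of $\cG$
is dominated by one of them. As noted above, they can be taken to be MP-bases.
Lemma~\ref{lem:bp} also gives the last assertion of the theorem.

(a)$\Rightarrow$(b). Take the profiles of the members of $\Gamma$ in a least
BP-model.

(b)$\Rightarrow$(c). By Lemma~\ref{lem:sk}(ii), the skeptical base of $B_{P_i}$
is $P_i$. As $P_i$ is an MP-base,
$\TB^*\models B\sqcap\widetilde{P_i}\sqsubseteq D$. Hence
$\tip(B_{P_i})\sqsubseteq D$ is in the skeptical closure. Take a preferential
interpretation satisfying $\TB^*$ and these $r$ inclusions. A minimal instance of
$B$ outside $D$ would have its profile in $\cG$, so it would belong to some
$B_{P_i}$. It would be minimal there as well, which is impossible.

(c)$\Rightarrow$(a). Let the inclusions be $\tip(B_i)\sqsubseteq H_i$, and fix a
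minimal canonical BP-model. For each consistent $B_i$, Lemma~\ref{lem:sk}(i) and
condition (\ref{eq:spec}) give an instance $x_i$ of $B_i$ lying below all the
instances of $B_i\sqcap\neg H_i$. Let $\Gamma_0$ be the set of these elements,
and define
\[
x<'y\quad\mbox{if and only if}\quad x\in\Gamma_0\mbox{ and }x<y .
\]
This is a well-founded strict partial order. The interpretation
$\langle\Delta,<',I\rangle$ satisfies $\TB^*$ and every
$\tip(B_i)\sqsubseteq H_i$, so it satisfies the query. No instance of
$B\sqcap\neg D$ is therefore $<'$-minimal in $B^I$, and
$\Gamma=\Gamma_0\cap B^I$ is as required.

(b)$\Rightarrow$(d). Consider the procedure that accepts if each
$B\sqcap\widehat{P_i}$ is consistent and
$B\sqcap\neg D\sqcap\bigsqcap_i\neg[P_i\prec M]$ is inconsistent. By
Lemma~\ref{lem:bp}, it is sound whatever concept is substituted for $B$. It
accepts the given $B$ after $r+1$ calls, of which $r$ are answered negatively.

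(d)$\Rightarrow$(b). For each negatively answered call
$E\models C\sqsubseteq\neg B\sqcup H$ of the run, choose a countermodel and, in
it, an instance of $C\sqcap B\sqcap\neg H$. Let $P_1,\dots,P_r$, with $r\leq m$,
be the profiles of the chosen elements, and put
\[
B'=B\sqcap(\neg D\sqcup\widehat{P_1}\sqcup\dots\sqcup\widehat{P_r}).
\]
When $B'$ replaces $B$, the positive answers are unchanged, since $B'$ is more
specific. The negative answers are unchanged too, since the chosen elements
belong to $B'$. So the same run accepts $B'$. By soundness and
Lemma~\ref{lem:bp}, $\cG=\Prof(B'\sqcap\neg D)\subseteq\Dom(B')$. Each member of
$\cG$ is then dominated by an MP-base of $B'$. Such a base is outside $\Dom(B')$,
hence outside $\cG$, so it is one of the $P_i$. It also belongs to
$\Prof(B')\subseteq\Prof(B)$. This proves (b). \qed
\end{proof}

In particular, the MP-closure consists exactly of the preferential consequences
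of the skeptical closure and $\TB^*$. The proof of (b)$\Rightarrow$(c) shows that
all the skeptical closure lacks is reasoning by cases.

\begin{example}
In Example~\ref{ex:students}, each of the $2^p$ profiles of
$B\sqcap\neg\mathit{Young}$ is dominated by exactly one profile of $B$, and these
are all different. So $\tip(B)\sqsubseteq\mathit{Young}$ has width $2^p$, and no
sound flat procedure accepts it with fewer than $2^p$ calls. The counting closure
needs $2p+2$ calls.

Now add the defaults
\begin{quote}
$\tip(\top)\sqsubseteq\neg\mathit{Intern}\sqcap\neg\mathit{Tutor}$\\
$\tip(\mathit{Intern})\sqsubseteq\mathit{Insured}\sqcap\neg\mathit{Salaried}$\\
$\tip(\mathit{Tutor})\sqsubseteq\mathit{Insured}\sqcap\mathit{Salaried}$
\end{quote}
and let $B'=B\sqcap\mathit{Intern}\sqcap\mathit{Tutor}$. The last two defaults
have rank $1$ and conflict on $B'$. Thus $B'$ has $2^{p+1}$ MP-bases and an empty
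skeptical base, and $\tip(B')\sqsubseteq\mathit{Insured}$ is not in the skeptical
closure. Yet this query is entailed and has width $1$. An uninsured instance of
$B'$ violates both defaults of rank $1$, so its profile is dominated by every
MP-base.
\end{example}

\section{Computing the MP-closure with flat calls}\label{sec:alg}

The procedure in Theorem~\ref{th:graded}(d) is tailored to the query, because it
knows which profiles to test. We now give one algorithm for all queries. It
adapts the \textsc{LearnOrCover} rule of Gupta, Kehne and Levin \cite{GKL} to a
covering problem whose sets and elements can be reached only through the
reasoner.

We first need a way of sampling profiles, which we obtain by hashing in the style
of \cite{VV,Indyk}. Let $\ell=2n+8$, and read subsets of $[n]$ as vectors over
$\mathbb{F}_2$. Choose $\ell$ multilinear polynomials $g_1,\dots,g_\ell$ of degree
at most $4$ in $n$ variables, independently and uniformly at random. Let $z(P)$
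be the largest $j\leq\ell$ such that $g_1(P)=\dots=g_j(P)=0$. Given up to five
distinct points, a product of at most four literals has value $1$ at a prescribed
one and $0$ at the others. So the values of each $g_i$ at these points are
independent and uniform. It follows that the $z(P)$ are $5$-wise independent, and
that $\Pr[z(P)\geq j]=2^{-j}$ for $0\leq j\leq\ell$.

For a non-empty family $\cZ$ of subsets of $[n]$ and a function
$s:\cZ\to\mathbb{N}$, let $\Draw(\cZ,s)$ be the numerically least $P\in\cZ$ that
maximizes $s(P)+z(P)$. New polynomials are chosen for each draw.

\begin{lemma}\label{lem:draw}
Let $W=\sum_{Q\in\cZ}2^{s(Q)}$ and $\mu(P)=2^{s(P)}/W$. For every $P\in\cZ$:
\begin{enumerate}
\item[(i)] $\Pr[\Draw(\cZ,s)=P]\geq(\mu(P)-2^{2-\ell})/8$;
\item[(ii)] $\Pr[\Draw(\cZ,0)=P]\leq17/|\cZ|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $\mu(P)>2^{2-\ell}$. Choose the integer $r$ with
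$2W\leq2^r<4W$. Then $r-s(Q)\geq1$ for all $Q\in\cZ$, and $r-s(P)\leq\ell$. The
event $s(P)+z(P)\geq r$ therefore has probability $2^{s(P)-r}>\mu(P)/4$. Given
this event, by pairwise independence, the probability that another $Q$ satisfies
$s(Q)+z(Q)\geq r$ is at most $W/2^r\leq1/2$. If no other $Q$ does, $P$ is drawn.

(ii) Let $K=|\cZ|$; we may assume $K\geq2$. Given $z(P)=j<\ell$, the number $V$
of sets $Q\in\cZ$ with $z(Q)>j$ is a sum of $4$-wise independent indicators, with
mean $\lambda_j=(K-1)2^{-j-1}$. Its fourth central moment is at most
$\lambda_j+3\lambda_j^2$. Hence $V=0$ has conditional probability at most
$\min(1,4/\lambda_j^2)$. The set $P$ can be drawn only if $V=0$, and
$\Pr[z(P)=j]=\lambda_j/(K-1)$. So $P$ is drawn with probability at most
\[
2^{-\ell}+\frac{1}{K-1}\sum_{j<\ell}\min\Bigl(\lambda_j,\frac{4}{\lambda_j}\Bigr)
\ \leq\ \frac1K+\frac{8}{K-1}\ \leq\ \frac{17}{K}.
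\]
Here the terms with $\lambda_j\leq2$ and those with $\lambda_j>2$ form two
geometric series, each with sum at most $4$. \qed
\end{proof}

Write $\cF=\Prof(B)$ and $\cG=\Prof(B\sqcap\neg D)$. The algorithm keeps a set
$\cX\subseteq\cF$ and a list $Q_1,\dots,Q_t$ of members of $\cG$, both initially
empty. They determine
\[
\cU=\{Q\in\cG:\mbox{no }P\in\cX\mbox{ dominates }Q\},\qquad
s(P)=|\{j\leq t:P\prec Q_j\}| .
\]
The algorithm repeats the following \emph{round}.
\begin{enumerate}
\item If $\cU=\emptyset$, accept.
\item Let $Q=\Draw(\cU,0)$. If no member of $\cF$ dominates $Q$, reject.
\item Let $P=\Draw(\cF,s)$.
\item Add $P$ to $\cX$ and append $Q$ to the list.
\end{enumerate}

\begin{theorem}\label{th:alg}
The algorithm is a flat procedure that terminates with probability $1$ and
decides, without error, whether $\TB\bp\tip(B)\sqsubseteq D$. On a query of width
$w$, which it is not given, it makes $O(n^2(w+1))$ calls in expectation. Each
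call tests the consistency of $B\sqcap H$, where $H$ is a Boolean combination of
$D$, the $M_i$ and auxiliary concept names. The expected time spent outside the
reasoner is polynomial in $|\TB|+|B|+|D|+w$.
\end{theorem}
\begin{proof}
\emph{Correctness.} If the algorithm accepts, then $\cG\subseteq\Dom(B)$. If it
rejects, it has found a member of $\cG\setminus\Dom(B)$. In both cases the answer
is correct by Lemma~\ref{lem:bp}.

\emph{Cost of a round.} One call determines whether $\cF$, or $\cG$, contains a
set accepted by a given Boolean circuit. We use the $M_i$ as inputs and an
auxiliary concept name for each gate, and we conjoin to $B$, or to
$B\sqcap\neg D$, the definitions of the gates and the output gate. After $t$
rounds, the functions $s$ and $z$ and the condition that defines $\cU$ within
$\cG$ have circuits constructible in time polynomial in $n+t$.

The tests in steps 1 and 2 take one call each. The maximum of $s$ on $\cF$ is
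initially $0$ and grows by at most $1$ in a round, so one call per round keeps
track of it. In a draw, the maximum of $s+z$ exceeds that of $s$ by at most
$\ell$, and is found with at most $\ell$ calls. The least maximizer is then found
bit by bit with $n$ calls. A round thus takes $O(n)$ calls, and time polynomial
in $t$ and in the size of the input.

\emph{Number of rounds.} If $w=0$, no member of $\cG$ is dominated, and the
algorithm stops in the first round. Let $w\geq1$, and note that $w\leq2^n$. Put
\[
W=\sum_{P\in\cF}2^{s(P)},\qquad \alpha=\frac1{136},\qquad
\varepsilon=2^{n+2-\ell}\leq\frac1{64w}.
\]
Let $\Phi_t$ be the value of $W^\alpha|\cU|$ after $t$ completed rounds, and let
$\Phi_t=0$ if fewer rounds are completed. Then $\Phi_0\leq4^n$.

Fix the state at the start of a round with $\cU\neq\emptyset$. Let
$\mu(P)=2^{s(P)}/W$ and
\[
\theta=\frac1{|\cU|}\sum_{Q\in\cU}\ \sum_{P\in\cF,\ P\prec Q}\mu(P).
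\]
Let $W'$ and $\cU'$ be the values that steps 3 and 4 would produce if the
rejection test were skipped. We have $W'/W=1+\sum_{P\in\cF,\,P\prec Q}\mu(P)$,
where $Q$ is the set drawn in step 2. By Lemma~\ref{lem:draw}(ii) and the
inequality $(1+u)^\alpha\leq1+\alpha u$,
\[
\mathbb{E}\bigl[(W'/W)^\alpha\bigr]\leq1+17\alpha\theta=1+\theta/8 .
\]
By Lemma~\ref{lem:draw}(i) and $|\cF|\leq2^n$, the expected fraction of $\cU$
dominated by the set drawn in step 3 is at least $(\theta-\varepsilon)/8$. Hence
\[
\mathbb{E}\bigl[\,|\cU'|/|\cU|\,\bigr]\leq1-(\theta-\varepsilon)/8 .
\]
Now $W'$ depends only on the draw in step 2, and $\cU'$ only on the draw in step
3. The two draws are independent, and the product of the two bounds is at most
$e^{\varepsilon/8}$. Stopping can only decrease $\Phi$. Therefore
$\mathbb{E}[\Phi_t]\leq4^ne^{\varepsilon t/8}$.

Fix $w$ profiles as in the definition of width. Every set appended to the list is
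in $\cG\cap\Dom(B)$, so it is dominated by one of them. After $t$ completed
rounds, one of these profiles has $s(P)\geq t/w$, and so $W\geq2^{t/w}$. If a
further round is completed, then $\cU\neq\emptyset$ at that point, and
$\Phi_t\geq2^{\alpha t/w}$. By Markov's inequality,
\[
\Pr[\mbox{more than $t$ rounds are completed}]
\leq4^ne^{\varepsilon t/8}\,2^{-\alpha t/w}\leq4^ne^{-t/(400w)},
\]
where we used $\frac{\ln2}{136}-\frac1{512}>\frac1{400}$. For each fixed
$c\geq1$, the $c$-th moment of the number of rounds is thus $O((nw)^c)$. This
gives termination and the bounds on calls and on time. \qed
\end{proof}

\begin{corollary}\label{cor:univ}
If some sound flat procedure has a run that accepts a query after $t$ calls, then
the algorithm accepts that query with $O(n^2(t+1))$ calls in expectation.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:graded}, the query is entailed and has width at most $t$.
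Apply Theorem~\ref{th:alg}. \qed
\end{proof}

Some overhead in $n$ is unavoidable for a procedure that is not tailored to the
query. Recall the TBox $\TB_n$ of Theorem~\ref{th:opt}.

\begin{proposition}\label{prop:lower}
Let $m\geq1$, $r=\lceil\log_2m\rceil$ and $q=n-1-2r\geq1$. Suppose that a sound
flat procedure for $\TB_n$ and $A_1$ accepts each entailed query of width $m$
within $t$ calls with probability at least $1/2$. Then $t\geq mq-1$.
\end{proposition}
\begin{proof}
Since $\binom{2r}{r}\geq m$, there are pairwise incomparable subsets
$S_1,\dots,S_m$ of $\{2,\dots,2r+1\}$. For each of the $2^{mq}$ maps $v$ from
$[m]$ to the subsets of $\{2r+2,\dots,n\}$, let $B_v$ be the disjunction of the
concepts $\widehat P$, where $P$ ranges over the sets $S_j\cup v(j)$ and
$S_j\cup v(j)\cup\{1\}$ with $j\in[m]$. The query $\tip(B_v)\sqsubseteq A_1$ is
entailed and has width $m$.

Fix the random choices of the procedure. Suppose that $B_v$ and $B_u$, with
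$v\neq u$, are accepted with the same sequence of answers. By symmetry, we may
assume that $u(j)\not\subseteq v(j)$ for some $j$. Let $Q=S_j\cup u(j)$ and
$B'=B_v\sqcup\widehat Q$, so that
$B_v\sqsubseteq B'\sqsubseteq B_v\sqcup B_u$. A flat call with the same answer
for $B_v$ and $B_u$ has that answer for $B'$ as well. So $B'$ is accepted. But
$1\notin Q$, and no profile of $B'$ properly contains $Q$, which contradicts
soundness.

The accepting answer sequences form a prefix-free set. Hence, for each fixed
choice of the random bits, at most $2^t$ of the $B_v$ are accepted within $t$
calls. Averaging over the random bits gives $2^t\geq2^{mq}/2$. \qed
\end{proof}

For widths $1\leq m\leq2^{n/4}$, the worst-case expected number of flat calls is
therefore between $\Omega(nm)$ and $O(n^2m)$.

\section{Conclusions and related work}\label{sec:concl}

We have shown that minimal canonical BP-entailment in $\alc$ is captured by a
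single base of linear size over an extended vocabulary. Building the base and
answering a query take $n+1$ calls, which is optimal in the worst case for
deterministic black-box procedures. For flat calls, the cost of accepting a query
is determined, up to a factor $O(n^2)$, by the number of skeptical conclusions
from which it can be derived.

The closest work is that of Giordano and Gliozzi \cite{GG18}, from which we take
the BP-semantics, the skeptical closure, the MP-closure, and the equivalence of
(a) and (b) in Theorem~\ref{th:main}. The same authors later reconstructed the
MP-closure in propositional logic \cite{GG21}, and Haldimann and Beierle
\cite{HB} characterized it by means of System~W. Beierle, Spang and Haldimann
\cite{BSH} compute propositional System~W with partial MaxSAT. Casini, Haldimann
and Meyer \cite{CHM} give model-theoretic definitions and algorithms for System~W
and lexicographic inference in DLs. We know of no earlier linear-size base for
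the MP-closure, and of no earlier result like Theorem~\ref{th:opt} or
Theorem~\ref{th:graded} for it. The propositional lexicographic closure can be
computed with polynomially many satisfiability calls \cite{EL}, but it is
strictly stronger than the MP-closure \cite{GG18,GG21}, and so it is not sound
for the BP-semantics.

Our tools come from complexity theory and from online algorithms.
Complementation by counting is due to Immerman \cite{Imm} and Szelepcs\'enyi
\cite{Sze}, and finding a count by binary search with an oracle is the census
technique used, among others, by Hemachandra \cite{Hem}. Binary counters along a
role are a standard device in modal and description logics. The proof of
Theorem~\ref{th:opt} counts alternations along a chain, as in Markov's theorem on
negations \cite{Markov}, and Proposition~\ref{prop:lower} is a fooling-set
argument.

In Section~\ref{sec:alg}, the update rule, and the use of a potential that
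combines progress in learning with progress in covering, are adapted from
\cite{GKL}. Juba and Meel \cite{JM} show that an NP oracle allows Boolean Skolem
functions to be synthesized in time polynomial in the specification and in the
smallest sufficient set of witnesses. The width is a parameter of the same kind,
so a polynomial dependence on it was to be expected from their work.
Theorem~\ref{th:alg} gives a linear dependence with flat calls, and
Theorem~\ref{th:graded} shows that the width is a lower bound on each entailed
query.

We leave open whether the factor $n^2$ in Theorem~\ref{th:alg} can be reduced to
$n$, and whether the algorithm can be made deterministic while keeping its time
polynomial in the input and in the width. Our constructions use the Boolean
connectives freely, and we do not know how far they can be adapted to lightweight
DLs.

\end{document}
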